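# Finding an ε-biased Binning Whenever One Exists: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A binning of an attribute is $\varepsilon$-biased if each group's share of each bucket is within $\varepsilon$ of its share of the dataset. The main theorem of Asudeh et al. (PVLDB 2026) asserts that their divide-and-conquer algorithm, D&C, produces such a binning on every feasible input.

That theorem is false as stated. We give counterexamples with two groups, for every number of buckets $k\ge3$ and every $0\le\varepsilon<1/2$. We then change how the algorithm selects a split and prove the full guarantee, for any number of groups, any $\varepsilon$, any $k$ and any initial binning. The proof consists of the triangle inequality and one invariant. The repaired algorithm agrees with the original wherever the original succeeds. For a constant number of groups it takes near-linear time and linear space, and for two groups a variant takes $O(n\log n)$ time.

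## 1 Introduction

Numeric attributes are often released as a few intervals rather than as raw values. Carelessly chosen intervals can concentrate a demographic group in some of the buckets. Asudeh, Asoodeh, Asoodeh and Asudeh [1] introduced *unbiased* and *$\varepsilon$-biased* binning to control this effect. Their scalable method depends on a recursive algorithm, D&C, and on the guarantee [1, Theorem 4] that it fails only on infeasible inputs. The following example shows that the guarantee needs a correction.

> **Example 1.** Twelve people, blue (B) or red (R), are listed by increasing income:
> $$\texttt{B B B R R R B R B R B R}.$$
> We want four buckets, with any $\varepsilon<1/2$. D&C splits in the middle, since both halves are balanced. It must then split `BBBRRR` in two. Every such split leaves a bucket of one color, so it reports infeasibility. Yet `BBBRRR | BR | BR | BR` has no bias at all.

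The printed theorem therefore has no proof, and our aim is a short proof of the same guarantee for a corrected algorithm.

We record each group's surplus in each prefix of the data. A bucket is $\varepsilon$-biased exactly when the surplus vector changes across it by at most $\varepsilon$ times its size. This gives the characterization of unbiased binnings [1, Theorem 1] in two lines. It also replaces the case analysis that occupies most of the argument for [1, Theorem 4] with one triangle inequality. Feasibility becomes a question about longest chains in a partial order, and the chain lengths tell the recursion which splits are safe.

The tools are classical and are credited in Section 6. Table 1 compares the algorithms.

**Table 1.** The algorithms, for $k\ge2$ buckets and a constant number $\ell$ of groups. Times include sorting.

| Algorithm | Solves every feasible input? | Time, $\ell=2$ | Time, $\ell\ge3$ | Space |
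|---|---|---|---|---|
| D&C [1] | no | $O(n\log n)$ | $O(n\log n)$ | $O(n)$ |
| SafeD&C (§4.2) | yes | $O(n\log n\log k)$ | $O(n\log^{2\ell-1}n\log k)$ | $O(n)$ |
| Chain (§4.3) | yes | $O(n\log n)$ | $O(n\log^{2\ell-1}n)$ | $O(n)$ |

## 2 Preliminary

### 2.1 Data Model

The tuples $t_1,\dots,t_n$ are sorted on an attribute $x$, and each lies in one of $\ell$ groups. As in [1], running times treat $\ell$ as a constant and arithmetic as unit cost.

Let $c_g(i)$ count the members of group $g$ among the first $i$ tuples, and let $r_g=c_g(n)/n$. The *surplus vector* $w(i)\in\mathbb R^\ell$ has coordinates
$$w_g(i)=c_g(i)-r_g\,i .$$
In particular, $w(0)=w(n)=0$. We write $\|\cdot\|$ for the maximum norm.

### 2.2 Problem Definition

Equal values cannot be separated, so a *cut* is $0$, $n$, or an index $i$ with $t_i[x]<t_{i+1}[x]$. Cuts $i<j$ define the bucket $(i,j]=\{t_{i+1},\dots,t_j\}$. A *$\kappa$-binning* of $(l,h]$ is a sequence of cuts $l=i_0<\dots<i_\kappa=h$, whose interior terms are its *boundaries*.

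**Definition 1 ([1]).** For $\varepsilon\ge 0$, the bucket $(i,j]$ is *$\varepsilon$-biased* if
$$\left|\frac{c_g(j)-c_g(i)}{j-i}-r_g\right|\le\varepsilon\quad\text{for every group } g .$$
A binning is $\varepsilon$-biased if all its buckets are. *Unbiased* means $0$-biased.

**Problem 1.** Given $k\ge1$ and $\varepsilon\ge0$, find an $\varepsilon$-biased $k$-binning of $(0,n]$, or report correctly that there is none.

Write $i\prec j$ when $(i,j]$ is an $\varepsilon$-biased bucket. Multiplying Definition 1 by $j-i$ gives, for cuts $i$ and $j$,
$$i\prec j\iff i<j\ \text{ and }\ \|w(j)-w(i)\|\le\varepsilon\,(j-i).\tag{1}$$

## 3 Unbiased Binning

The *boundary candidates* of [1] are the positive cuts at which $w$ vanishes. The first theorem of [1] is correct, and (1) proves it and its converse for any number of groups.

**Theorem 1.** *A binning of $(0,n]$ is unbiased if and only if $w$ vanishes at all its boundaries.*

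*Proof.* By (1) with $\varepsilon=0$, the binning is unbiased exactly when $w$ takes the same value at all its cuts. At $0$ and $n$ that value is $0$. ∎

## 4 ε-biased Binning

### 4.1 The D&C Algorithm and a Counterexample

We first recall [1, Algorithm 4]. The call D&C$(l,h,\kappa)$ seeks a $\kappa$-binning of $(l,h]$, and the root call is $(0,n,k)$. If $\kappa=1$, it returns no boundaries.

Otherwise it starts from the $\lceil\kappa/2\rceil$-th boundary $z$ of a given initial $\kappa$-binning of $(l,h]$. For equal-size binning, $z=l+\lceil\kappa/2\rceil(h-l)/\kappa$. It tries $z,z+1,z-1,z+2,\dots$, with offsets below $\min(z-l,h-z)$, and takes the first $i$ satisfying
$$l\prec i\prec h.\tag{2}$$
It then recurses on $(l,i,\lceil\kappa/2\rceil)$ and $(i,h,\lfloor\kappa/2\rfloor)$. If no index passes, it reports infeasibility. A split is never revised.

**Proposition 2.** *For every $k\ge3$ there are arbitrarily large two-group datasets that have an unbiased $k$-binning, but on which D&C, started from equal-size binning, fails for every $0\le\varepsilon<1/2$.*

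*Proof.* For an integer $q\ge2$, let $a=q\lceil k/2\rceil$ and $b=q\lfloor k/2\rfloor$, so that $b\ge k-1$. Take $n=2qk$ distinct values with the color sequence
$$\mathtt B^a\,\mathtt R^a\,(\mathtt{BR})^b .$$
By Theorem 1, the boundaries $2a,2a+2,\dots,2a+2(k-2)$ give an unbiased $k$-binning.

The root call starts at $z=2a$, which passes (2). Its left child must divide $\mathtt B^a\mathtt R^a$ into $\lceil k/2\rceil\ge2$ buckets. Every split of that range has a one-color side, whose bias is $1/2$. So the child fails. ∎

**The gap.** The argument in [1] shows that a range with an $\varepsilon$-biased $\kappa$-binning has some split satisfying (2). It does not show that the split actually chosen leaves two feasible subproblems.

Indeed, a split satisfying (2) may belong to no solution at all. Take `RBBBRRRB` with $\varepsilon=1/4$ and $k=3$. The middle cut passes (2) and neither half can be split further, although `RB | BBRR | RB` is unbiased.

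### 4.2 The Repaired Algorithm

An $\varepsilon$-biased $\kappa$-binning of $(l,h]$ is the same as a chain $l=i_0\prec\dots\prec i_\kappa=h$ of $\kappa$ steps. Let $H(l,h)$ be the largest number of steps in a chain from $l$ to $h$. We set $H(l,l)=0$, and $H(l,h)=-\infty$ if there is no chain.

**Lemma 3.** *The relation $\prec$ is transitive. Hence, for $\kappa\ge1$, the range $(l,h]$ has an $\varepsilon$-biased $\kappa$-binning if and only if $H(l,h)\ge\kappa$.*

*Proof.* If $i\prec j\prec j'$, then
$$\|w(j')-w(i)\|\le\|w(j')-w(j)\|+\|w(j)-w(i)\|\le\varepsilon\,(j'-i).$$
So interior cuts can be deleted from a chain until exactly $\kappa$ steps remain. ∎

The repair keeps the recursion of D&C. It strengthens the test (2) and lets the scan cover the whole range.

> **Algorithm 1.** SafeD&C$(l,h,\kappa)$
>
> 1. If $\kappa=1$, return $\emptyset$.
> 2. Choose $z$ as in D&C. Scan all cuts strictly between $l$ and $h$ in the order $z,z+1,z-1,\dots$, and take the first $i$ with
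> $$H(l,i)\ge\lceil\kappa/2\rceil\quad\text{and}\quad H(i,h)\ge\lfloor\kappa/2\rfloor.\tag{3}$$
> 3. If there is no such $i$, report *infeasible*.
> 4. Return SafeD&C$(l,i,\lceil\kappa/2\rceil)\ \cup\ \{i\}\ \cup$ SafeD&C$(i,h,\lfloor\kappa/2\rfloor)$.

**Theorem 4.** *For any number of groups, any $\varepsilon\ge0$, any $k\ge1$ and any initial binning, SafeD&C$(0,n,k)$ returns an $\varepsilon$-biased $k$-binning if one exists, and reports infeasibility otherwise.*

*Proof.* Call $(l,h,\kappa)$ *feasible* if $(l,h]$ has an $\varepsilon$-biased $\kappa$-binning. By Lemma 3, a cut passes (3) exactly when it is the $\lceil\kappa/2\rceil$-th boundary of such a binning.

A feasible call with $\kappa\ge2$ therefore accepts a cut, and both its children are feasible. A feasible call with $\kappa=1$ is an $\varepsilon$-biased bucket. So a feasible root yields $k$ such buckets. An infeasible root has $k\ge2$, because $0\prec n$, and it accepts no cut. ∎

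**Agreement with D&C.** Suppose D&C returns a $k$-binning. That output shows that each split it chose passes (3). The indices it tried earlier failed (2), so by Lemma 3 they also fail (3). Hence SafeD&C makes the same choices and returns the same binning.

### 4.3 Efficient Implementation

Correctness is now proved, and only the running time remains. For a fixed $l$, the values $F(j)=H(l,j)$ satisfy
$$F(l)=0,\qquad F(j)=\max\{F(i)+1:\ l\le i,\ i\prec j\}\quad(j>l),\tag{4}$$
where $\max\emptyset=-\infty$. We evaluate (4) by multidimensional divide-and-conquer [2]. Let $d=2$ if $\ell=2$, and $d=2\ell$ otherwise.

**Lemma 5.** *For cuts $l<h$ and $s=h-l+1$, the values $H(l,i)$ and $H(i,h)$ for all cuts $i\in[l,h]$ can be computed in $O(s\log^{d-1}s)$ time and $O(s)$ space.*

*Proof.* *Linear orders.* Give each cut $i$ the keys $\varepsilon i+w_g(i)$ and $\varepsilon i-w_g(i)$ for every group $g$. For two groups $w_2=-w_1$, so $d$ keys suffice in all cases. Sorting by each key, with ties broken by index, gives linear orders $<_1,\dots,<_d$. Then
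$$i\prec j\iff i<_a j\ \text{ for all } a\le d .$$
For $i<j$, this is (1). For $i>j$, the right side would make every key strictly smaller at $i$ than at $j$. Adding the two keys of one group would give $\varepsilon i<\varepsilon j$, which is impossible.

*Procedure.* Start with $F(l)=0$ and $F=-\infty$ elsewhere. To *relax* a pair $(i,j)$ is to set $F(j)\gets\max(F(j),F(i)+1)$. Run Relax$(C,C,d)$, where $C$ is the set of cuts in $[l,h]$.

> **Algorithm 2.** Relax$(U,V,m)$
>
> 1. If $|U\cup V|\le1$, return.
> 2. If $m=1$, sweep $U\cup V$ in the order $<_1$. At each $j\in V$, relax $(i,j)$ for the earlier $i\in U$ of largest $F(i)$, if there is one. Return.
> 3. Halve $U\cup V$ in the order $<_m$. Let $U^-,V^-$ be the parts of $U,V$ in the lower half, and $U^+,V^+$ the parts in the upper half.
> 4. Call Relax$(U^-,V^-,m)$, then Relax$(U^-,V^+,m-1)$, then Relax$(U^+,V^+,m)$.

*Correctness.* When $m<d$, the sets $U$ and $V$ are disjoint, so $F$ is unchanged on $U$ during the call. Every pair in $U^-\times V^+$ respects $<_m$, and no pair in $U^+\times V^-$ does. By induction, the call has the effect of relaxing exactly the pairs in $U\times V$ that respect $<_1,\dots,<_m$.

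When $m=d$, the set $U=V$ is an interval of $<_d$, and all $\prec$-predecessors of a cut come before it in $<_d$. We claim that if all pairs $i\prec j$ entering $U$ from below have been relaxed with correct values $F(i)$, then the call makes $F$ correct on $U$. For a single cut this is (4). Otherwise, the first subcall settles $U^-$ by induction, the second relaxes the pairs from $U^-$ to $U^+$, and the third then settles $U^+$. The hypothesis is vacuous for $U=C$, so $F=H(l,\cdot)$ at the end. Reversing all orders and starting from $h$ gives $H(\cdot,h)$.

*Time complexity.* Keep every set sorted in all $d$ orders, so that halving takes linear time. The cost $T_m(s)$ of a call on at most $s$ cuts satisfies $T_1(s)=O(s)$ and
$$T_m(s)\le T_m(\lceil s/2\rceil)+T_m(\lfloor s/2\rfloor)+T_{m-1}(s)+O(s).$$
Thus $T_d(s)=O(s\log^{d-1}s)$, which also covers the sorting.

*Space complexity.* Along any stack of calls, the set size halves, up to rounding, at all but at most $d-1$ steps. The total size is $O(s)$. ∎

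SafeD&C applies Lemma 5 once in each call with $\kappa\ge2$, and can discard the values before recursing. There are $\lceil\log_2k\rceil$ levels of such calls, and the ranges on one level are disjoint. For $k\ge2$, it therefore takes $O(n\log^{d-1}n\log k)$ time and $O(n)$ space.

**The Chain variant.** If agreement with D&C is not needed, one application of Lemma 5 suffices. Compute $H(0,\cdot)$, storing a maximizing predecessor for each cut. If $H(0,n)<k$, report infeasibility. Otherwise, trace back a longest chain from $n$ and keep any $k-1$ of its interior cuts. By Lemma 3 this solves Problem 1. It takes $O(n\log^{d-1}n)$ time and $O(n)$ space.

## 5 Discussions

### 5.1 The Cost of the Repair

D&C takes $O(n\log k)$ time after sorting, and we do not recover that bound. For two groups, Chain matches its total of $O(n\log n)$. For more groups, our algorithms lose a polylogarithmic factor. Running D&C first confines the extra cost to the inputs on which it fails.

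Some loss is to be expected when $\ell$ may grow. The cost of D&C is linear in $\ell$. Appendix A shows that, under the Strong Exponential Time Hypothesis (SETH), no algorithm solves Problem 1 in $O(n^{2-\delta}\operatorname{poly}(\ell))$ time for any $\delta>0$. We leave open whether $O(n\log n)$ time is possible for each fixed $\ell\ge3$.

### 5.2 Problem Scope and Limitations

Proposition 2 concerns the algorithm as printed in [1]. We have not examined the accompanying code or run experiments.

The local search LS of [1] reports infeasibility whenever D&C does, so it fails on the same inputs. Our results address feasibility only. They make no claim about minimizing the differences between bucket sizes.

## 6 Related Work

**Fair Binning.** The definitions, the statement of Theorem 1 and the recursion underlying Algorithm 1 are due to Asudeh et al. [1]. So is the fact that adjacent $\varepsilon$-biased buckets can be merged. They prove it by cases on the signs of the two deviations, using a weighted average in one case and comparing surplus with shortage in the other.

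Rathod et al. [6] quote [1, Theorem 4] and infer from failures of D&C that certain mortgage-data instances are infeasible. Those instances may well be infeasible, but a failure of D&C alone does not establish it. We know of no earlier correction.

**Density and Speed Constraints.** Burton and Hiron [3, Theorem 6 and Lemma 8] express a two-sided density constraint on a binary substring as dominance between two points in the plane. The keys in Lemma 5 are their transformation, applied to each group. Custers et al. [4] compute longest subsequences of a trajectory that obey a speed bound, and exploit transitivity. Equation (1) is such a bound for the trajectory $w$.

**Longest Chains.** Algorithm 2 is a standard use of Bentley's technique [2]. Its order of evaluation (lower half, transfer, upper half) appears in Künnemann et al. [5, Lemma 3.5]. That paper also relates chain problems to Orthogonal Vectors, and Appendix A adapts this connection to binning.

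## 7 Conclusion

D&C can reject feasible inputs because an $\varepsilon$-biased range need not admit the further splits required of it. Testing chain lengths removes this defect. The intended guarantee then follows from the triangle inequality and the invariant that every call is feasible, and the running time stays near-linear.

## References

[1] A. Asudeh, Z. Asoodeh, B. Asoodeh and O. Asudeh. Unbiased Binning for Fairness-aware Attribute Representation. *PVLDB* 19(10):2617–2629, 2026. Numbering follows the extended version, arXiv:2509.21785.

[2] J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM* 23(4):214–229, 1980.

[3] B. A. Burton and M. Hiron. Locating regions in a sequence under density constraints. *SIAM Journal on Computing*, 2013. arXiv:1104.0919.

[4] B. Custers, M. van de Kerkhof, W. Meulemans, B. Speckmann and F. Staals. Maximum Physically Consistent Trajectories. *ACM Transactions on Spatial Algorithms and Systems*, 2021. doi:10.1145/3452378.

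[5] M. Künnemann, R. Paturi and S. Schneider. On the Fine-grained Complexity of One-Dimensional Dynamic Programming. arXiv:1703.00941, 2017.

[6] A. Rathod, D. Chande and H. Nagda. Auditing Discriminatory Patterns in Mortgage Lending Through Association Rules and Fair Binning. arXiv:2606.12435, 2026.

[7] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348:357–365, 2005.

## Appendix A: A Conditional Lower Bound for Many Groups

This appendix supports Section 5.1 and is not used in the proof of Theorem 4.

Orthogonal Vectors asks whether sets $X,Y\subseteq\{0,1\}^p$, each of size $N$, contain $a\in X$ and $b\in Y$ with $a\cdot b=0$. Under SETH, it has no $O(N^{2-\delta}\operatorname{poly}(p))$-time algorithm for any $\delta>0$ [7]. The lower bound in Section 5.1 follows from this and the next reduction.

**Proposition 6.** *From $X$ and $Y$ one can build, in $O(Np)$ time, a dataset with $n=O(Np)$ tuples and $\ell=9p$ groups that has a $(1/\ell)$-biased $3$-binning if and only if an orthogonal pair exists.*

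*Proof.* List the vectors $(\mathbf 1-a,\,a,\,\mathbf 1)$ for $a\in X$, followed by $(b,\,\mathbf 0,\,\mathbf 1-b)$ for $b\in Y$. Call them $v_0,\dots,v_M\in\{0,1\}^{3p}$. Two vectors of the same kind are distinct and have equal weight, so they are incomparable. Hence $v_t\le v_s$ holds coordinatewise for some $s<t$ exactly when some $b\le\mathbf 1-a$, that is, when an orthogonal pair exists.

Create three groups per coordinate, and set $\varepsilon=1/\ell$. The dataset consists of blocks $0,\dots,M+1$, and every tuple in block $t$ has attribute value $t$.

- Block $0$ has two tuples from every group.
- For $1\le t\le M$, block $t$ has $4+e$, $1-e$ and $1$ tuples from the three groups of each coordinate, where $e\in\{-1,0,1\}$ is that coordinate of $v_t-v_{t-1}$.
- Block $M+1$ brings every group's total to $4M+4$. This is possible because no count so far exceeds $4M+3$.

Every $r_g$ equals $1/\ell$. The interior cuts are $i_t=2\ell(t+1)\le n/2$ for $0\le t\le M$, and $w(i_0)=0$.

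Let $s<t$ and $q=t-s$. On the three groups of a coordinate, $w(i_t)-w(i_s)$ equals
$$(2q+\Delta,\ -q-\Delta,\ -q),$$
where $\Delta\in\{-1,0,1\}$ is that coordinate of $v_t-v_s$. Since $\varepsilon(i_t-i_s)=2q$, equation (1) shows that $i_s\prec i_t$ exactly when $v_t\le v_s$.

Moreover, $\|w(i_t)\|\le2t+1\le\varepsilon i_t\le\varepsilon(n-i_t)$, so $0\prec i_t\prec n$ for every $t$. A chain $0\prec i_s\prec i_t\prec n$ therefore exists exactly when there is an orthogonal pair. ∎
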